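# The sharp convergence rate of coordinate descent through Givens rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

A function of an orthogonal $d\times d$ matrix can be minimized by repeatedly drawing a random pair of columns and rotating it by the best angle. Shalit and Chechik proved that the smallest squared gradient norm among the first $T$ iterates of this method is $O(1/T)$ in expectation. Here we determine the worst-case rate of the same algorithm. If the derivatives of order $k-1\ge2$ are Lipschitz and $n=d(d-1)/2$, the rate is $T^{-\alpha}$ with
$$\alpha=\max\Big\{1,\ \frac{2(k-1)}{k+n-3}\Big\}.$$
In particular, every infinitely differentiable objective has rate at most $T^{-2+o(1)}$. We prove a matching lower bound, up to a logarithmic factor in the single case $k=n-1$. Under the original hypothesis alone, we also bound the *last* iterate by $O(d^3/\sqrt T)$, and show that this is sharp in both $d$ and $T$. For sparse PCA and tensor decomposition we obtain $O(1/T^2)$, uniformly over normalized data.

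## 1 Introduction

Sparse PCA, independent component analysis and orthogonal tensor decomposition all search for an orthonormal basis of $\mathbb R^d$. Givens rotations suit these problems because they change only two basis vectors and keep the basis orthonormal. Shalit and Chechik (2013) identified such rotations as the coordinate steps of the orthogonal group. They showed that exact minimization along random coordinates drives the squared gradient norm of the best iterate to zero at rate $O(1/T)$.

Later work carried coordinate descent to other manifolds and selection rules, with the same nonconvex rate (Gutman and Ho-Nguyen, 2023; Han et al., 2024). Stronger convergence theorems for rotation methods rest on a Łojasiewicz inequality, together with gradient-based pair selection or a proximal term (Li et al., 2018; Usevich et al., 2020; Li et al., 2026). Smoothness does not imply such an inequality. To our knowledge, $O(1/T)$ has remained the best bound for the original algorithm even on $C^\infty$ objectives, and no general rate was known for its last iterate.

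In this paper we answer both questions without changing the algorithm. The $O(1/T)$ analysis allows the gradient to be small at every level of the objective. On a compact manifold this cannot happen for a sufficiently smooth function, because its near-critical values form a small set. Exact minimization brings a further gain: it takes short steps only where the objective is strongly curved, and few near-critical regions can be strongly curved. These two effects together give the exact exponent.

Section 2 recalls the algorithm. Section 3 states the new rate, the matching lower bound and the last-iterate theorem. Section 4 treats sparse PCA and tensor decomposition. All proofs are in the appendices.

## 2 Coordinate minimization on the orthogonal group

### 2.1 Coordinates and the gradient

Let $d\ge3$. The group $\mathcal O_d$ of orthogonal matrices has dimension $n=d(d-1)/2$. For each of the $n$ pairs $p=(i,j)$ with $i<j$, let $H_p=e_ie_j^T-e_je_i^T$, and let $G_p(\theta)=\mathrm{Expm}(\theta H_p)$ be the Givens rotation. We call $\{UG_p(\theta):\theta\in\mathbb R\}$ the *circle* through $U$ in direction $p$. Put
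$$\nabla_pf(U)=\frac{d}{d\theta}f(UG_p(\theta))\Big|_{\theta=0},\qquad \|\nabla f(U)\|^2=\sum_p(\nabla_pf(U))^2 .$$
The squared norm used by Shalit and Chechik is twice this one.

We write $L=L(f)$ for the smallest common Lipschitz constant of the derivatives of the functions $\theta\mapsto f(UG_p(\theta))$. We also write $\Delta=f(U_0)-\min f$.

### 2.2 The algorithm

> **Algorithm 1** (Shalit and Chechik, 2013)
>
> **Input:** objective $f$, initial matrix $U_0\in\mathcal O_d$.
>
> For $t=0,1,2,\dots$
> 1. Draw a pair $p_t$ uniformly, independently of the past.
> 2. Choose $\theta_t\in\operatorname{argmin}_\theta f(U_tG_{p_t}(\theta))$.
> 3. Set $U_{t+1}=U_tG_{p_t}(\theta_t)$.

Ties are broken by a fixed rule that returns $\theta_t=0$ whenever $0$ is a minimizer. Only Theorem 3 uses this convention.

Comparing with the angle $-\nabla_{p_t}f(U_t)/L$ gives
$$f(U_t)-f(U_{t+1})\ge \frac{(\nabla_{p_t}f(U_t))^2}{2L}.\tag{1}$$
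Summing (1) yields the bound of Shalit and Chechik:
$$E\min_{t\le T}\|\nabla f(U_t)\|^2\le\min_{t\le T}E\|\nabla f(U_t)\|^2\le\frac{2nL\Delta}{T+1}.\tag{2}$$

## 3 Sharp convergence rates

In this section we find the worst-case order of the left side of (2) for each degree of smoothness. We then turn to the last iterate.

**Definition 1 (Smoothness).** Fix finitely many smooth charts $\psi:[-2,2]^n\to\mathcal O_d$ whose images of $[0,1]^n$ cover $\mathcal O_d$. The $C^{k-1,1}$ norm $\|f\|_k$ is the least number that bounds, for each $f\circ\psi$, all partial derivatives of order at most $k-1$ and the Lipschitz constants of those of order $k-1$.

Every $C^k$ function has finite norm. Multiplying $f$ by a positive constant does not change the minimizing angles, so we may normalize $\|f\|_k\le1$.

**Definition 2.** Let $N_\varepsilon$ be the number of all times $t\ge0$ at which $\|\nabla f(U_t)\|\ge\varepsilon$. For an integer $k\ge3$, let
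$$\gamma=\min\Big\{2,\ 1+\frac{n-2}{k-1}\Big\}.$$

**Theorem 1 (Rate of convergence).** *Let $k\ge3$ and $\|f\|_k\le1$.*

*(1) There is $C=C(d,k)$ such that for all $U_0$, $\varepsilon>0$ and $T\ge1$,*
$$E\,N_\varepsilon\le C\varepsilon^{-\gamma},\qquad E\min_{t\le T}\|\nabla f(U_t)\|^2\le C\,T^{-2/\gamma}.$$

*(2) Suppose that at every critical point the Hessian has a kernel of dimension at most $q$, where $q\ge1$. Then the same bounds hold with $\min\{2,1+\frac{q-1}{k-1}\}$ in place of $\gamma$, and with a constant depending on $f$.*

Part (1) assumes nothing about the critical points. It improves the exponent as soon as $k\ge n$, and it gives $O(T^{-2+\delta})$ for every $\delta>0$ when $f$ is $C^\infty$. On $\mathcal O_3$, a Lipschitz Hessian already gives $O(T^{-4/3})$.

The full gradient need not be monitored. By the bound on $N_\varepsilon$, a uniformly random one of the first $T$ iterates has squared gradient norm $O((\delta T)^{-2/\gamma})$ with probability at least $1-\delta$.

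The proof builds on the quantitative Sard theorem of Yomdin (1983). Applying that theorem directly would give $n-1$ in place of $n-2$ in $\gamma$. The remaining dimension is saved by exact minimization, and the next theorem shows that nothing more can be saved.

**Theorem 2 (Matching lower bound).** *Let $k\ge3$ and $k\ne n-1$. There is $c=c(d,k)>0$ with the following property. For every sufficiently small $\varepsilon$ there are $f$ with $\|f\|_k\le1$ and $U_0$ such that, with probability at least $1/2$,*
$$\|\nabla f(U_t)\|\ge\varepsilon\qquad\text{for all }t\le c\,\varepsilon^{-\gamma}.$$
*For $k=n-1$ the same holds for all $t\le c\,\varepsilon^{-2}/\log^{n-1}(1/\varepsilon)$.*

Thus for $k\ne n-1$ the worst-case rate is $\Theta(T^{-2/\gamma})$. The hard objective is a quantitative version of Whitney's (1935) function that is nonconstant on an arc of critical points. We place it at the bottom of a ravine that all $n$ coordinate directions cross.

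Theorems 1 and 2 concern fixed $d$, and we do not claim that their constants are polynomial in $d$. They also concern Algorithm 1 rather than oracle complexity. In fixed dimension, methods that search grids across a bounded domain can have smaller query exponents (Bubeck and Mikulincer, 2020; Ou et al., 2026).

Our next result has explicit constants and needs no additional smoothness. Define the *coordinate gap*
$$\mathcal G(U)=\sum_p\Big(f(U)-\min_\theta f(UG_p(\theta))\Big).$$
It vanishes exactly when no Givens rotation, of any angle, improves $U$.

**Theorem 3 (Convergence of the last iterate).**

*(1) For every continuous $f$, every $U_0$ and every $T\ge1$, we have $E\,\mathcal G(U_T)\le n^{3/2}\Delta/\sqrt T$. If $L<\infty$, then*
$$E\|\nabla f(U_T)\|^2\le\frac{d^3L\Delta}{\sqrt T}.$$

*(2) There is an absolute constant $c>0$ such that, for every $d\ge3$ and $T\ge T_0(d)$, some $C^\infty$ objective and starting point satisfy*
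$$E\|\nabla f(U_T)\|^2\ge c\,\frac{d^3L\Delta}{\sqrt T}>0.$$

Theorem 2 of Shalit and Chechik is printed with a maximum over $t\le T$, while its proof establishes the minimum, as in (2). Part (2) shows that a $1/T$ bound fails even at $t=T$, and part (1) is the correct replacement. Its proof averages over a binomial random time. This device is known from the analysis of Krasnosel'skiĭ–Mann iterations of nonexpansive maps (Cominetti et al., 2014). Here the random time comes from repeated pairs, and no convexity is involved.

## 4 Sparse PCA and tensor decomposition

Both applications of Shalit and Chechik have semialgebraic objectives. For these, the limiting exponent $2$ is attained. We call a family $(f_a)$ *semialgebraic* if $(a,U)\mapsto f_a(U)$ is a semialgebraic function.

**Theorem 4 (Semialgebraic objectives).** *Let $(f_a)$ be a semialgebraic family of $C^1$ functions on $\mathcal O_d$ with $L(f_a)<\infty$. There is a constant $C$, depending only on the family, such that for all $a$, $U_0$, $\varepsilon>0$ and $T\ge1$,*
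$$E\,N_\varepsilon\le \frac{C\,L(f_a)}{\varepsilon},\qquad E\min_{t\le T}\|\nabla f_a(U_t)\|^2\le \frac{C\,L(f_a)^2}{T^2}.$$

The closest results are those of Josz (2023), who obtains a smallest gradient norm of $o(1/T)$ for gradient descent on a fixed definable function, and the Łojasiewicz rates of Chorobura and Necoara (2022) for Euclidean random coordinate descent. Theorem 4 covers exact Givens steps, which may be long, and its constant is the same for all data.

### 4.1 Sparse PCA

For data $A\in\mathbb R^{N\times d}$ and a threshold $\lambda\ge0$, the objective of Journée et al. (2010) is
$$f(U)=-\sum_{i,j}\big[\,|(AU)_{ij}|-\lambda\,\big]_+^2 .$$
It is $C^1$ and semialgebraic in $(A,\lambda,U)$, and $L\le4\|A\|_2^2$. Theorem 4 gives the rate $C\|A\|_2^4/T^2$, where $C$ depends only on $N$ and $d$.

### 4.2 Orthogonal tensor decomposition

For a symmetric third-order tensor $\mathcal A$, the objective is $f(U)=-\sum_i\mathcal A(u_i,u_i,u_i)$, where $u_i$ are the columns of $U$. Here $L\le18\|\mathcal A\|$, with $\|\mathcal A\|$ the norm of the trilinear form. The rate is therefore $C(d)\|\mathcal A\|^2/T^2$. It holds for empirical moment tensors too, since $\mathcal A$ need not be orthogonally decomposable.

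## 5 Conclusion

We determined how fast random Givens coordinate minimization reaches small gradients. The best-iterate exponent equals $1$ up to smoothness $k=n-1$ and then increases to $2$. The last iterate has sharp rate $d^3/\sqrt T$ under the original hypothesis. The logarithmic factor at $k=n-1$ and the growth in $d$ of the constant in Theorem 1 remain open.

## A Proofs for Section 3

In A.1 and A.2, the letters $c$ and $C$ denote positive constants that depend only on $d$ and $k$, unless stated otherwise.

### A.1 Rate of convergence

Call step $t$ *steepest* if $p_t$ is the lexicographically first pair maximizing $|\nabla_pf(U_t)|$. Given the past, each step is steepest with probability exactly $1/n$. At such a step, $|\nabla_{p_t}f(U_t)|\ge\|\nabla f(U_t)\|/\sqrt n$. An *$\varepsilon$-step* is a steepest step with $\varepsilon\le\|\nabla f(U_t)\|<2\varepsilon$.

**Lemma 1.** *Let $1\le\beta\le2$. Suppose that for every $\varepsilon>0$ and every sequence of pairs there are at most $B\varepsilon^{-\beta}$ $\varepsilon$-steps. Then*
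$$E\,N_\varepsilon\le2nB\varepsilon^{-\beta},\qquad E\min_{t\le T}\|\nabla f(U_t)\|^2\le(32n^2B^2/T^2)^{1/\beta}.$$

*Proof.* Summing over the scales $2^j\varepsilon$, at most $2B\varepsilon^{-\beta}$ steepest steps have gradient norm at least $\varepsilon$. Their expected number is $EN_\varepsilon/n$, which proves the first claim.

Let $\mu=\min_{t\le T}\|\nabla f(U_t)\|$, and let $X\sim\mathrm{Bin}(T,1/n)$ count the steepest steps among the first $T$. Then $X\mu^\beta\le2B$. Considering a sequence whose first step is steepest also gives $\mu^\beta\le\|\nabla f(U_0)\|^\beta\le2B$. Hence $\mu^\beta\le4B/(1+X)$. Finally,
$$E(1+X)^{-2}\le E\frac{2}{(X+1)(X+2)}\le\frac{2n^2}{T^2},$$
and $E\mu^2\le(E\mu^{2\beta})^{1/\beta}$ by Jensen's inequality. ∎

The next lemma is the basic estimate behind Yomdin's theorem. We include its proof.

**Lemma 2.** *Let $(P_a)$ be a semialgebraic family of $C^1$ functions on a closed cube or on $\mathcal O_d$. There is $C$, depending only on the family, such that for all $a$ and $\varepsilon>0$ the set $P_a(\{\|\nabla P_a\|\le\varepsilon\})$ is covered by $C$ intervals of length $C\varepsilon$.*

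*Proof.* By semialgebraic choice, for each $v$ in this set we can select a point $\sigma(v)$ with $P_a(\sigma(v))=v$ and $\|\nabla P_a(\sigma(v))\|\le\varepsilon$, semialgebraically in $(a,\varepsilon,v)$. By the $C^1$ monotonicity theorem and uniform finiteness (van den Dries, 1998), the set splits into a uniformly bounded number of points and open intervals, such that on each interval every ambient coordinate of $\sigma$ is $C^1$ and monotone.

These coordinates are bounded, so $\int|\sigma'|\le C$ on each interval. Differentiating $P_a(\sigma(v))=v$ gives $1\le\varepsilon|\sigma'(v)|$. Each interval therefore has length at most $C\varepsilon$. ∎

We will apply the following lemma to a coordinate derivative of $f$. It bounds the total curvature of the near-critical cubes.

**Lemma 3.** *Let $\varphi:[-2,2]^n\to\mathbb R$ have a gradient that is bounded by $M$ and $M$-Lipschitz. Divide $[0,1]^n$ into cubes $Q$ of side $h$ with centers $x_Q$. Let $\mathcal Q$ be the set of cubes containing a point where $|\varphi|\le Mh^2$. Then*
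$$\sum_{Q\in\mathcal Q}\big(h+|\nabla\varphi(x_Q)|\big)\le C(n,M)\,h^{1-n}.$$

*Proof.* Put $a_Q=\max_j|\partial_j\varphi(x_Q)|$. There are $h^{-n}$ cubes, so it suffices to bound the sum of $a_Q$ over the cubes of $\mathcal Q$ with $a_Q>4nMh$. If such a cube exists, then $h<1/(4n)$. For such a cube, Taylor's formula gives
$$|\varphi(x_Q)|\le Mh^2+\tfrac12na_Qh+\tfrac18Mnh^2\le na_Qh.$$

Take the line through $x_Q$ in a coordinate direction attaining $a_Q$, and let $u$ be the restriction of $\varphi$ to it. Within distance $2nh$ of $x_Q$, the derivative $u'$ has constant sign and $|u'|\ge a_Q/2$. So $u$ has a zero in this range. Assign the line and this zero to $Q$.

At most $nh^{1-n}$ lines occur, and each zero on a given line is assigned to at most $4n+1$ cubes. Let $t_1<\dots<t_r$ be the assigned zeros on one line. By Rolle's theorem $u'$ vanishes between consecutive zeros, so $|u'(t_i)|\le M(t_{i+1}-t_i)$ for $i<r$. Hence $\sum_i|u'(t_i)|\le5M$. The sum of the $a_Q$ is thus at most $10M(4n+1)nh^{1-n}$. ∎

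**Proof of Theorem 1.** (1) We verify the hypothesis of Lemma 1 with $\beta=\gamma$. By (1), there are at most $2nL\Delta/\varepsilon^2\le C\varepsilon^{-2}$ $\varepsilon$-steps. This suffices if $\gamma=2$ or $\varepsilon\ge1$.

Otherwise put $h=1/\lceil\varepsilon^{-1/(k-1)}\rceil$. Since $k\ge3$,
$$h^{k-1}\le\varepsilon\le Ch^{k-1}\le Ch^2.$$
Divide the unit cube of each chart into cubes of side $h$. Fix a chart $\psi$, a cube $Q$ and a pair $p$, and set
$$F=f\circ\psi,\qquad\varphi=(\nabla_pf)\circ\psi,\qquad\Lambda_Q=h+|\nabla\varphi(x_Q)|.$$
The gradient of $\varphi$ is bounded by $C$ and $C$-Lipschitz. We count the $\varepsilon$-steps that start in $\psi(Q)$ and use the pair $p$.

*Starting values.* Let $P$ be the Taylor polynomial of $F$ at $x_Q$ of degree $k-1$. On $Q$,
$$|F-P|\le Ch^k\le C\varepsilon h,\qquad|\nabla F-\nabla P|\le Ch^{k-1}\le C\varepsilon.$$
Consider the polynomial $x\mapsto P(x_Q+hx)$ on $[-\frac12,\frac12]^n$. Its gradient has norm at most $C\varepsilon h$ at the points where our steps start. Apply Lemma 2 to the family of all polynomials of degree at most $k-1$. It shows that the starting values $f(U_t)$ of our steps lie in $C$ intervals of length $C\varepsilon h$.

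*Decrease.* For one such step, let $g(\theta)=f(U_tG_p(\theta))$. For $|\theta|\le ch$, the corresponding arc stays in the chart and within $Ch$ of $x_Q$. There $|\nabla\varphi|\le C\Lambda_Q$, so $|g''|\le C\Lambda_Q$. Also $|g'(0)|\ge\varepsilon/\sqrt n$.

Since $\varepsilon/\Lambda_Q\le Ch$, the downhill angle of size $\kappa\varepsilon/\Lambda_Q$ lies in this range when $\kappa$ is a small constant. The exact minimizer does at least as well as this angle, so for small $\kappa$,
$$f(U_t)-f(U_{t+1})\ge\Big(\frac{\kappa}{\sqrt n}-C\kappa^2\Big)\frac{\varepsilon^2}{\Lambda_Q}\ge\frac{c\,\varepsilon^2}{\Lambda_Q}.$$

*Counting.* The sequence $f(U_t)$ never increases. The starting values of our steps are therefore at least $c\varepsilon^2/\Lambda_Q$ apart, and their number is at most
$$C\Big(1+\frac{h\Lambda_Q}{\varepsilon}\Big)\le\frac{Ch\Lambda_Q}{\varepsilon}.\tag{3}$$
Here we used $h\Lambda_Q\ge h^2\ge c\varepsilon$.

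A cube in which such a step starts contains a point with $|\varphi|\le2\varepsilon\le Ch^2$. We sum (3) over these cubes by Lemma 3, and then over charts and pairs. The number of $\varepsilon$-steps is at most
$$Ch^{2-n}/\varepsilon\le C\varepsilon^{-1-(n-2)/(k-1)},$$
as required.

(2) We may assume $q\le n$, and constants may now depend on $f$. Near each critical point, choose $n-q$ partial derivatives of $F$ with independent differentials, and complete them to a $C^1$ coordinate system. In a small neighborhood, the set $\{\|\nabla f\|<2\varepsilon\}$ then lies within $C\varepsilon\le Ch$ of a fixed Lipschitz image of a $q$-dimensional cube.

For small $\varepsilon$, finitely many fixed neighborhoods of this kind cover the whole set. It therefore meets at most $Ch^{-q}$ cubes. Since $\Lambda_Q\le C$, (3) gives at most $Ch^{1-q}/\varepsilon$ $\varepsilon$-steps. Together with the bound $C\varepsilon^{-2}$, valid for all $\varepsilon$, this verifies the hypothesis of Lemma 1. ∎

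### A.2 The lower bound

Put $m=n-1\ge2$. We first construct a long curve in $\mathbb R^m$ whose distant parts are well separated. For $J\ge1$, let
$$R_J=3^J\sum_{v=0}^{J-1}3^{v(m/k-1)}\asymp
\begin{cases}3^J,&k>m,\\ J\,3^J,&k=m,\\ 3^{mJ/k},&k<m.\end{cases}\tag{4}$$

**Lemma 4.** *There is a smooth unit-speed curve $\Gamma:[0,\ell]\to\mathbb R^m$ with $\ell\ge c3^{mJ}$ and $|\Gamma|\le CR_J$, whose derivatives of orders $1,\dots,k+1$ are bounded by $C$, and such that*
$$|s-s'|\le C(\delta+\delta^k),\qquad\text{where }\delta=|\Gamma(s)-\Gamma(s')|.\tag{5}$$

*Proof.* Peano's ordering (see Milne, 1980) is a path with unit steps that visits each point of $\{0,\dots,3^J-1\}^m$ once, and visits the points of every triadic subcube consecutively. Call a triadic subcube with $3^v$ points per side a *level-$v$ cube*.

Stretch each axis so that the distance between $i-1$ and $i$ becomes $g_u=3^{mu/k}$, where $3^u$ is the largest power of $3$ dividing $i$. The path becomes an axis-parallel polygon of length at least $3^{mJ}-1$, inside a cube of side at most $R_J$.

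An edge of length $g_u$ joins two different level-$u$ cubes. The part of the polygon in one level-$v$ cube therefore has length at most
$$\sum_{u<v}3^{m(v-u)}3^{mu/k}\le C3^{mv},$$
and it has length zero if $v=0$.

We prove (5) for the polygon. Let $x,y$ be points on it at distance $\delta$, and let $v\ge0$ be least with $g_v>\delta$. Either $v=0$ or $3^{mv}\le3^m\delta^k$. If $v\ge J$, the whole polygon has length at most $C\delta^k$, so assume $v<J$.

On each axis, the stretched level-$v$ cubes project to closed intervals separated by gaps of length at least $g_v$. Thus the segment between $x_l$ and $y_l$ meets at most one of these intervals. There are two cases.

- For some $l$ it meets none. Then $x$ and $y$ lie on edges crossing the same gap, and their other coordinates lie in common intervals. The two edges join the same two level-$v$ cubes, so they coincide. The arc from $x$ to $y$ has length $\delta$.
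- For each $l$ it meets exactly one. These intervals determine a level-$v$ cube. At most one coordinate of $x$ lies in a gap. So $x$ is either in this cube, or on an edge leaving it and within $\delta$ of the endpoint in the cube. The same holds for $y$. The arc has length at most $2\delta+C\delta^k$.

It remains to smooth the corners. The balls of radius $1/3$ around them are disjoint, and each meets only the two incident edges. In each ball, apply a congruent copy of one fixed bi-Lipschitz homeomorphism that is the identity near the boundary and maps the right angle onto a smooth arc. This changes lengths and distances by bounded factors, so it preserves (5). It also gives the uniform derivative bounds. ∎

**Proof of Theorem 2.** We will choose a large constant $K$, then a small constant $\eta$, and finally let $J\to\infty$. Until $K$ is fixed, only constants written $C_K$ may depend on it.

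*Step 1: a channel around the curve.* Fix a small $r=r(d,k)>0$, and let $\Omega$ be the open $3r$-neighborhood of $\Gamma([2,\ell-2])$. For $y\in\Omega$, (5) confines all $s$ with $|y-\Gamma(s)|<3r$ to an interval of length $Cr$. On this interval, the second derivative of $\frac12|y-\Gamma(s)|^2$ is $1-\langle y-\Gamma,\Gamma''\rangle\in[\frac12,2]$.

So $y$ has a unique nearest point $\Gamma(s(y))$ on the curve. Let $\rho(y)$ be its distance from $y$. By the implicit function theorem, $s$ and $\rho^2$ have uniformly bounded derivatives of orders $1,\dots,k$ on $\Omega$, and
$$\nabla s=\frac{\Gamma'(s)}{1-\langle y-\Gamma(s),\Gamma''(s)\rangle},\qquad\nabla\rho^2=2(y-\Gamma(s)).\tag{6}$$
These two vectors are orthogonal. Define
$$\Phi=K\rho^2-s,\qquad\mathcal T=\{y\in\Omega:\rho(y)\le r,\ 2\le s(y)\le\ell-2\}.$$
The set $\mathcal T$ is compact. For $x,y\in\mathcal T$ and multi-indices $|\beta|\le k-1$, we claim
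$$\Big|\partial^\beta\Phi(x)-\sum_{|\alpha|\le k-1-|\beta|}\partial^{\alpha+\beta}\Phi(y)\frac{(x-y)^\alpha}{\alpha!}\Big|\le C_K|x-y|^{k-|\beta|}.\tag{7}$$
If $|x-y|\le r$, the segment between the points lies in $\Omega$, and (7) is Taylor's formula. If $|x-y|>r$, then (5) gives $|\Phi(x)-\Phi(y)|\le C_K|x-y|^k$, and all other terms involve only bounded derivatives. This proves (7).

*Step 2: the objective.* Near $I$, write $U=\mathrm{Expm}(\sum_px_pH_p)$. Let $y\in\mathbb R^m$ consist of the first $m$ numbers $x_p$, and let $z=\sum_px_p$. Then $(y,z)$ are local coordinates, and $\nabla_pz(I)=1$ for every $p$. Extend $z$ from a neighborhood of $I$ to a smooth function on $\mathcal O_d$.

Choose $\theta_0>0$, and then $V=\{|y|<2b,\ |z|<2b\}$, so small that for all $U\in V$ and all $p$:

- the second derivative of $z(UG_p(\theta))^2$ lies in $[\frac32,\frac52]$ for $|\theta|\le\theta_0$;
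- $UG_p(\theta)\notin V$ for $\theta_0\le|\theta|\le\pi$.

Let $\chi$ be a smooth cutoff supported in $V$ and equal to $1$ on $\{|y|,|z|\le b\}$. Put $h=c/R_J$, with $c$ small enough that $h\Omega\subset\{|y|\le b\}$.

On $h\mathcal T$ define $F(y)=h^k\Phi(y/h)$. This scaling preserves (7). By (5) we have $\ell\le CR_J^k$, so $F$ and its derivatives of order at most $k-1$ are bounded by $C_K$.

Whitney's extension theorem (Stein, 1970, Ch. VI, Theorem 4) states that bounded data satisfying (7) on a closed set extend to a $C^{k-1,1}$ function on $\mathbb R^m$, with a norm bound independent of the set. So $F$ has an extension of norm at most $C_K$. Set
$$f=z^2+\eta\,\chi\,F(y).$$
For small $\eta=\eta(d,k,K)$ we have $\|f\|_k\le C$. Moreover, $g(\theta)=f(UG_p(\theta))$ satisfies $1\le g''\le3$ whenever $U\in V$ and $|\theta|\le\theta_0$.

Outside $V$ we have $f\ge0$. If $f(U)<0$, then $U$ and every global minimizer on a circle through $U$ lie in $V$. The minimizing angle $\theta_*$ therefore lies in $(-\theta_0,\theta_0)$. With $D=|\nabla_pf(U)|$, the bounds on $g''$ give
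$$|\theta_*|\le D,\qquad g(0)-g(\theta_*)\ge D^2/6.\tag{8}$$
Start at $y=h\Gamma(\ell/2)$, $z=0$. Then $f(U_0)<0$, so (8) holds at every step.

*Step 3: one step in the channel.* On the region $\{y\in h\mathcal T,\ |z|\le b\}$ we can write $f=W-aS$, where
$$a=\eta h^{k-1},\qquad S=h\,s(y/h),\qquad W=z^2+\eta Kh^k\rho(y/h)^2.$$
Put $w=\eta Kh^kr^2/4$. Call a point of the region *central* if $W\le w$ and $|S-h\ell/2|\le h\ell/4$. At a central point, (6) gives
$$\|\nabla f\|^2\asymp z^2+a^2+a^2K^2\rho(y/h)^2,\tag{9}$$
with constants independent of $K$, $\eta$ and $J$.

At such a point $\rho\le r/2$ and $|z|\le\sqrt w$. Since $k\ge3$, (9) gives $D=o(h)$ as $J\to\infty$. For large $J$, the whole arc of a step from a central point thus stays in the region. By (6) and (8), the step changes $S$ by at most $C_1D$, where $C_1=C_1(d,k)$. Consequently
$$W(U_{t+1})-W(U_t)\le-\frac{D^2}{6}+C_1aD\le-\frac{D^2}{12}+u,\qquad u:=3C_1^2a^2.\tag{10}$$

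Suppose in addition that $W(U_t)\ge w/2$. Then $z^2\ge w/4$ or $\rho\ge r/4$. Since $w/a^2\to\infty$, (9) gives $\|\nabla f\|^2\ge cK^2a^2$ in either case, for large $J$. Now fix $K$ so large that a steepest step from such a point has $D^2/12\ge(2n+1)u$. By (10), that step lowers $W$ by at least $2nu$.

*Step 4: the iterates stay in the channel.* Let $\tau$ be the first time at which $U_t$ is not central, and let
$$T=\Big\lfloor\frac{h\ell}{24C_1^2a}\Big\rfloor.$$
Write $D_i$ for the value of $D$ at step $i$. Since $W(U_0)=0$ and $W\ge0$, summing (10) gives $\sum_{i<t}D_i^2\le12ut$ for $t\le\tau$. By Cauchy–Schwarz,
$$|S(U_t)-S(U_0)|\le C_1\sum_{i<t}D_i\le6C_1^2at.$$
Hence $\tau\le T$ is possible only if $W(U_\tau)>w$.

Choose $\lambda=\lambda(n)>0$ with $(1-\frac1n)e^\lambda+\frac1ne^{-2n\lambda}\le1$. This is possible because the left side has negative derivative at $0$. Put $Z_t=\exp(\lambda W(U_{t\wedge\tau})/u)$. Applying Step 3 separately to the cases $W\ge w/2$ and $W<w/2$ gives
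$$E[Z_{t+1}\mid\text{past}]\le Z_t+e^{\lambda(w/(2u)+1)}.$$
By Markov's inequality,
$$\Pr(\tau\le T)\le(T+1)\,e^{\lambda}\,e^{-\lambda w/(2u)}.$$
Here $w/u\ge c/h$, while $T$ is bounded by a polynomial in $1/h$. So this probability tends to $0$. For large $J$, with probability at least $1/2$, all of $U_0,\dots,U_T$ are central. By (9), their gradient norms are then at least $ch^{k-1}$.

*Step 5: the exponent.* We have $T\ge c3^{mJ}h^{2-k}$, so (4) gives
$$T\ge\begin{cases}c\,h^{-(k+m-2)},&k>m,\\ c\,h^{-2(k-1)}/\log^m(1/h),&k=m,\\ c\,h^{-2(k-1)},&k<m.\end{cases}$$
Divide $f$ by a constant to obtain $\|f\|_k\le1$. Consecutive values of $h$ have bounded ratio. For any small $\varepsilon$ we can therefore choose $J$ so that the gradient bound $ch^{k-1}$ lies in $[\varepsilon,C\varepsilon]$. Since $m=n-1$, the three cases give the theorem. ∎

### A.3 The last iterate

**Proof of Theorem 3(1).** We generate the pairs in two stages. Let $q_0$ be uniform, and let $q_{j+1}$ be uniform among the pairs other than $q_j$. Independently, let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables of mean $1-1/n$. Then the pairs $p_t=q_{\xi_1+\dots+\xi_t}$ are independent and uniform.

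Let $V_0=U_0,V_1,\dots$ be the iterates produced by $q_0,q_1,\dots$. Repeating a pair immediately does not move the iterate. Hence $U_T=V_{1+B}$, where $B\sim\mathrm{Bin}(T-1,1-1/n)$ is independent of $(V_j)$. For every function $\phi\ge0$,
$$E\phi(U_T)=\sum_{j\ge1}\Pr(1+B=j)\,E\phi(V_j).\tag{11}$$

For $j\ge1$, the pair $q_{j-1}$ contributes zero to $\mathcal G(V_j)$, and $q_j$ is uniform among the other pairs. Therefore
$$\sum_{j\ge1}E\,\mathcal G(V_j)=(n-1)\sum_{j\ge1}E\big[f(V_j)-f(V_{j+1})\big]\le(n-1)\Delta.$$

Let $T\ge2$ and $\sigma^2=\operatorname{Var}B=(T-1)(n-1)/n^2$. The characteristic function of $B$ has modulus at most $\exp(-2\sigma^2\sin^2(x/2))$. Fourier inversion gives
$$\max_j\Pr(B=j)\le\frac1{2\pi}\int_{\mathbb R}e^{-2\sigma^2x^2/\pi^2}\,dx=\frac{\sqrt{\pi/8}}{\sigma}.$$
Inserting these bounds in (11) and using $T-1\ge T/2$, we obtain $E\,\mathcal G(U_T)\le n^{3/2}\Delta/\sqrt T$. For $T=1$ this follows from $\mathcal G(U_1)\le n\Delta$.

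Finally, (1) gives $\|\nabla f\|^2\le2L\mathcal G$, and $2n^{3/2}\le d^3$. ∎

**Proof of Theorem 3(2).** In this proof $c$ and $C$ are absolute constants. We construct one deep well, and a tree of shallow wells that delays the arrival there by a prescribed number of steps.

*The deep well.* Put
$$A=G_{12}(\pi/2),\qquad A'=AG_{23}(\pi/2),\qquad Z=A'G_{13}(1/10).$$
Fix a smooth function $\omega$ with $\omega(0)=1$, $\omega'<0$ on $[0,\frac1{25})$, and $\omega=0$ on $[\frac1{25},\infty)$. Let $f_0(U)=-\omega(\|U-Z\|_F^2)$.

Since $\|A'-Z\|_F^2=4-4\cos\frac1{10}<\frac1{50}$, the support of $f_0$ lies within distance $1/2$ of $A'$. The Frobenius norms of the velocity and acceleration of a circle are $\sqrt2$, so $L(f_0)\le C$. Also $|\nabla_{13}f_0(A')|=2\kappa$ for an absolute constant $\kappa>0$. We need two further facts.

(i) Every circle through $I$, and every circle through $A$ in a direction other than $(2,3)$, has distance at least $1$ from $A'$. Indeed, the first three diagonal entries of $A'$ vanish, while one of them equals $1$ in $G_p(\theta)$. Likewise, for $p\ne(2,3)$, the $(2,3)$ entries of $G_p(\theta)$ and $G_{23}(\pi/2)$ differ by $1$.

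(ii) For $p=(i,j)\ne(1,3)$, the matrix $A'$ is the unique minimizer of $f_0$ on its circle in direction $p$. Indeed, with $R=G_{13}(1/10)$,
$$\|A'G_p(\theta)-Z\|_F^2=\text{const}-2(R_{ii}+R_{jj})\cos\theta,\qquad R_{ii}+R_{jj}>0.$$

*The tree.* Let $M=\lfloor(T-1)(1-1/n)\rfloor$, and let $\delta\in(0,\frac14)$ be small. We build a finite tree of matrices with root $U_0=I$. Each node of depth less than $M$ has one child in every direction except the one by which it was reached. Each node of depth $M$ that was not reached in direction $(1,2)$ has a single child, in direction $(1,2)$, called an *exit*.

A child lies on its parent's circle in the corresponding direction. We use angles near $\pi/2$ for the exits and small angles otherwise, so that exits lie within $\delta$ of $A$ and all other nodes lie within $\delta$ of $I$.

Distinct circles in the same direction are disjoint, and circles in different directions meet in at most one point. Adding nodes one at a time and avoiding finitely many angles each time, we can thus ensure that two nodes share a circle only if they are parent and child.

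For each node $X$, choose a smooth bump $\beta_X$ with values in $[0,1]$ that equals $1$ only at $X$. Take the supports disjoint, and so small that a circle through a node meets only the supports of nodes on that circle. Set
$$f=f_0-\eta\sum_X\big(1+\operatorname{depth}X\big)\,\beta_X,$$
with $\eta>0$ so small that $f-f_0$ and its first two derivatives along all circles are bounded by $\delta$. Then $0<L(f)\Delta\le C$.

*The trajectory.* By (i), a step from a node moves to its child in the chosen direction if there is one, and otherwise stays in place. The only exception is a step from an exit in direction $(2,3)$. That circle lies within $\delta$ of the circle through $A$ and $A'$.

On a compact set, minimizers of uniformly convergent functions approach the minimizer of the continuous limit when that minimizer is unique. Apply this fact $n+1$ times, using (ii). For $\delta$ small in terms of $d$ alone, the exceptional step and any $n$ further steps avoiding direction $(1,3)$ all end so close to $A'$ that $|\nabla_{13}f|\ge\kappa$.

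The iterate $V_M$ is a node of depth $M$. Consider the following events, each conditioned on the preceding ones.

1. $q_{M-1}\ne(1,2)$. This has probability at least $2/3$.
2. The pair $(1,2)$ occurs among the next $n$ pairs. This has probability at least $1-1/e$.
3. After its first such occurrence, $(2,3)$ occurs among the next $n$ pairs. This has probability at least $1-1/e$.
4. The $n$ pairs following the first such occurrence of $(2,3)$ avoid $(1,3)$. This has probability $(1-\frac1{n-1})^n\ge\frac18$.

When all four occur, at least $n$ of the iterates $V_M,\dots,V_{M+3n}$ have gradient norm at least $\kappa$. Thus
$$\sum_{j=M}^{M+3n}E\|\nabla f(V_j)\|^2\ge cn.$$

These indices lie within $3n+2$ of the mean of $1+B$, and $\sigma^2\le T/n$. By the de Moivre–Laplace local limit theorem, each has $\Pr(1+B=j)\ge\frac13\sqrt{n/T}$ once $T\ge T_0(d)$. Now (11) and $n\ge d^2/3$ give
$$E\|\nabla f(U_T)\|^2\ge\frac{c\,n^{3/2}}{\sqrt T}\ge\frac{c\,d^3L(f)\Delta}{\sqrt T}.\qquad∎$$

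## B Proofs for Section 4

**Proof of Theorem 4.** Write $f=f_a$ and $L=L(f)$. Along each circle, the derivative of $f$ vanishes within angle $\pi$ of any given point. Hence $\|\nabla f\|\le\pi\sqrt n\,L$, and $\varepsilon$-steps exist only if $\varepsilon\le\pi\sqrt n\,L$.

By Lemma 2, the starting values of the $\varepsilon$-steps lie in $C$ intervals of length $C\varepsilon$. By (1), each such step lowers $f$ by at least $\varepsilon^2/(2nL)$. Their number is therefore at most $C(1+L/\varepsilon)\le C'L/\varepsilon$. Lemma 1 with $\beta=1$ completes the proof. ∎

**The Lipschitz constants.** For sparse PCA, let $\phi(x)=[\,|x|-\lambda\,]_+^2$. Then $\phi'$ is Lipschitz, $0\le\phi''\le2$ almost everywhere, and $0\le x\phi'(x)\le2x^2$. A row of $AU$ whose two rotating entries are $x$ and $y$ contributes
$$x\phi'(x)+y\phi'(y)-y^2\phi''(x)-x^2\phi''(y)$$
to the second derivative, for almost every angle. This has absolute value at most $2(x^2+y^2)$. Summing over rows gives $L\le4\|A\|_2^2$.

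For the tensor objective, each of the two rotating columns satisfies $|u|=|u'|=1$ and $u''=-u$. The second derivative of $\mathcal A(u,u,u)$ is $6\mathcal A(u,u',u')-3\mathcal A(u,u,u)$, which gives $L\le18\|\mathcal A\|$.
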